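# Relaxed Parallel In-Place Algorithms: Short Proofs

Claude

*Autonomous unpublished manuscript*

## Abstract

Gu, Obeya, and Shun showed that, for every fixed $0<\epsilon<1$, random permutation, list contraction, tree contraction, and merging have fork-join algorithms with linear work, $O(n^{1-\epsilon})$ auxiliary space, and $O(n^\epsilon\,\mathrm{polylog}\,n)$ span. Their proof builds on earlier bounds for dependence depth, optimal contraction algorithms, concurrent hash tables, and block-rearranging merges.

We give a short, self-contained proof that needs none of these. Random permutation follows from one union bound, both contraction problems from one Chernoff bound, and merging from the zero-one principle. The span is $O(n^\epsilon\log n)$ in all four cases, deterministically for merging and with high probability otherwise. For random permutation this saves a logarithmic factor over their bound. As in the original, random permutation uses unit-cost priority writes and its work bound is probabilistic, lists are doubly linked, trees are full binary trees, and merging need not be stable.

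## 1 Introduction

A shared-memory machine can only solve the instances that fit in its memory, and a parallel algorithm that copies its input to avoid conflicts gives up much of that memory. Parallel in-place (PIP) algorithms avoid the copy. Gu, Obeya, and Shun [7] formalized one version of this idea as the *relaxed PIP model*, which allows a buffer of $O(n^{1-\epsilon})$ words and asks for $O(n^\epsilon\,\mathrm{polylog}\,n)$ span. Their main result, obtained through what they call the Decomposable Property, is that random permutation, list contraction, tree contraction, and merging all take linear work in this model [7, Section 4].

The Decomposable Property itself is a short calculation, which we recall in Section 3. The effort lies in applying it. For random permutation, the proof in [7] uses the depth and work analysis of Shun et al. [14], a concurrent hash table, and repeated packing of unfinished swaps. For contraction it calls the linear-work, logarithmic-span algorithms of [5, 14]. For merging it sorts blocks, streams them through the buffer, and treats $\epsilon>1/2$ separately.

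Several later papers return to these problems. Penschuck [13] shuffles with polylogarithmic space and span close to $\sqrt n$. Hutton and Melrod [9] merge and shuffle with linear work, polylogarithmic span, and only stack space. Their bounds are stronger than those considered here, and require encoding data in the order of the input elements. Goodrich and Sridhar [6] give in-place PRAM algorithms for permutation and contraction. They remove the hash table, but still pack after every round and rely on the analysis in [14].

In this paper we prove the four results of [7] directly, as summarized in Table 1. Each algorithm repeats one kind of round, whose cost is proportional to the buffer size, so we only have to count rounds. We never pack, hash, or rearrange blocks, and each argument covers the whole range $0<\epsilon<1$.

| Problem | Work | Span | Argument |
|---|---|---|---|
| Random permutation (with priority writes) | $O(n)$ expected and whp | $O(n^\epsilon\log n)$ whp | One union bound |
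| List and tree contraction | $O(n)$ worst case | $O(n^\epsilon\log n)$ whp | One Chernoff bound |
| Merging (not necessarily stable) | $O(n)$ worst case | $O(n^\epsilon\log n)$ worst case | Zero-one principle |

*Table 1: The bounds proved here, for fixed $\epsilon$. Auxiliary space is $O(n^{1-\epsilon})$ in the worst case. The span for random permutation in [7] is $O(n^\epsilon\log^2 n)$.*

The algorithmic ingredients are known. The shuffle uses the reservations of [4, 14], the batches of [7], and the in-array storage of [6]. Contraction uses the work queues of Anderson and Miller [2]. Merging uses a multiway form of Batcher's odd-even merge [3, 8, 12]. Our contribution is a direct count of the shuffle's rounds (Lemma 1), and the observation that the two older techniques give the other three results with almost no further work.

## 2 Preliminaries

**Model.** We use the work-span model with binary fork-join, as in [7]. Threads may read a cell concurrently, or write the same value to it concurrently. An array element occupies one word, and a word can hold an index. Arithmetic, comparisons, and drawing a uniform integer from a range have unit cost. For random permutation only, we also make the assumption of [7] that the priority write $\mathrm{writeMax}(x,i)$, which atomically replaces $x$ by $\max(x,i)$, has unit cost.

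A relaxed PIP algorithm may use $O(n^{1-\epsilon})$ words of heap space, called its *auxiliary space*, and $O(\log n)$ words of stack when run sequentially. We fix $\epsilon$, let hidden constants depend on it, and assume that $n$ is sufficiently large. A bound $O(f(n))$ holds *with high probability* (whp) if, for each constant $c\ge1$, the bound $O(cf(n))$ holds with probability at least $1-n^{-c}$.

**Basic primitives.** A parallel loop or reduction over $t$ items, each needing constant work, takes $O(t)$ work and $O(\log t)$ span and stack space. The textbook merge of two sorted arrays of total length $t$ into a *separate* array has the same costs [10]. It cuts the output into pieces of length $\lceil\log t\rceil$. In parallel, each piece finds its starting points in the two inputs by binary search, breaking ties in favor of the first input, and is then filled sequentially.

## 3 Counting Rounds

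Throughout, let
$$k=\lceil n^{1-\epsilon}\rceil\qquad\text{and}\qquad b=\lceil n/k\rceil=\Theta(n^\epsilon).$$
A *round* is a computation with $O(k)$ work and $O(\log n)$ span and stack space. All rounds share one buffer of $O(k)$ words. A sequence of $O(b)$ rounds therefore takes $O(n)$ work, $O(n^\epsilon\log n)$ span, and $O(n^{1-\epsilon})$ auxiliary space.

The Decomposable Property of [7] is the same accounting with a polylogarithmic parameter $r$. If an instance can repeatedly be shrunk by $n^{1-\epsilon}/r$ elements using $O(k)$ work and space and polylogarithmic span, then $\lceil rn^\epsilon\rceil$ repetitions solve it in $O(rn)$ work, $O(n^\epsilon\,\mathrm{polylog}\,n)$ span, and $O(k)$ space. We will not need this form. We show directly that $O(b)$ rounds suffice for each problem.

### 3.1 Random Permutation

The Knuth shuffle [11] draws independent integers $H[i]$ uniformly from $\{1,\dots,i\}$ and, for $i=n,\dots,1$, swaps $A[i]$ with $A[H[i]]$. Each step puts a uniformly chosen remaining element in position $i$, so the resulting permutation is uniform. We say that swaps $i$ and $j$ *overlap* if $\{i,H[i]\}$ and $\{j,H[j]\}$ intersect.

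Following [7], we cut this sequence of swaps into $b$ consecutive batches of at most $k$ swaps each, and run the batches in order. Within a batch, a pending swap is performed as soon as no larger pending swap overlaps it [14]. To test this condition, we save the affected cells of $A$ in the buffer and use the cells themselves for reservations, as Goodrich and Sridhar do [6].

**Algorithm 1: Processing one batch.** Each numbered line is a separate parallel loop over the batch, in which only the pending swaps $i$ act.

```
draw H[i] for every i in the batch, and mark i as pending
while some swap is pending:
  1  (x[i], y[i]) ← (A[i], A[H[i]])
  2  A[i] ← 0;  A[H[i]] ← 0
  3  writeMax(A[i], i);  writeMax(A[H[i]], i)
  4  win[i] ← (A[i] = i and A[H[i]] = i)
  5  (A[i], A[H[i]]) ← (x[i], y[i])
  6  if win[i]: swap A[i] with A[H[i]], and mark i as done
```

We store $O(1)$ words per swap, for the current batch only. Thus the setup of a batch is a round, and so is each iteration of the while-loop.

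A swap wins exactly when no larger pending swap overlaps it. Hence overlapping swaps are performed in different iterations and in their sequential order. All other pairs commute, so the output equals that of the Knuth shuffle.

Counting dependence chains is a standard way to bound the number of iterations. The point here is to count them in all batches at once. This shows that the average batch needs only $O(1)$ iterations, which is why packing is unnecessary.

**Lemma 1.** *Let $T$ be the total number of iterations over all batches. For every integer $R\ge 4b/\epsilon$, we have $\Pr[T\ge b+R]\le n^{-\epsilon R/4}$.*

*Proof.* A swap that wins in iteration $t>1$ of its batch was blocked in iteration $t-1$ by a larger overlapping swap. That swap is no longer pending in iteration $t$, so it won in iteration $t-1$. Therefore a batch with $\ell$ iterations contains a *chain* $i_1<\dots<i_\ell$ in which consecutive members overlap.

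If $T\ge b+R$, we can shorten these chains to obtain one nonempty chain per batch, with $b+R$ members in total. Such a family is determined by the smallest member of each chain, for which there are at most $n^b$ choices altogether, and by the set $L$ of the other $R$ members.

Fix these choices. Let $i\in L$, and let $j$ be its predecessor in its chain. Since $H[j]\le j<i$, the two swaps overlap only if $H[i]\in\{j,H[j]\}$. Given $H[1],\dots,H[i-1]$, this has probability at most $2/i$. Revealing $H$ in increasing order shows that all the required overlaps occur with probability at most $\prod_{i\in L}2/i$. Consequently,
$$
\Pr[T\ge b+R]\;\le\; n^b\sum_{|L|=R}\ \prod_{i\in L}\frac2i
\;\le\;\frac{n^b}{R!}\left(\sum_{i=1}^n\frac2i\right)^{R}
\;\le\; n^b\left(\frac{2e(1+\ln n)}{R}\right)^{R}.
$$
Since $R\ge b=\Theta(n^\epsilon)$, the last fraction is at most $n^{-\epsilon/2}$. Since $b\le\epsilon R/4$, the lemma follows. ∎

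Taking $R=\lceil 4b/\epsilon\rceil$ gives $T=O(b)$ with probability at least $1-n^{-b}$. Summing the geometric tail gives $\mathbb E[T]=O(b)$. We have proved the first result.

**Theorem 2.** *For fixed $0<\epsilon<1$, and with unit-cost priority writes, an array of $n$ elements can be permuted uniformly at random using $O(n^{1-\epsilon})$ auxiliary space. The work is $O(n)$ and the span is $O(n^\epsilon\log n)$, both in expectation and whp.*

### 3.2 List Contraction and Tree Contraction

The input is an array of $n$ nodes in arbitrary order. The nodes form either doubly linked lists or a rooted *full* binary tree, in which each internal node has two children. Tree nodes have parent and child pointers. The task is to reduce each list, or the tree, to one node by the usual local operations [1, 10]. We treat both cases together by defining a *visit* to a node $v$:

- In a list, splice out $v$, unless it is the only node left in its list.
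- In a tree, if $v$ is a leaf other than the root, *rake* it: delete $v$ and its parent, and put the sibling of $v$ in the parent's place. Otherwise do nothing.

A visit may also combine values stored at the nodes involved, in constant time. Deleted internal nodes keep their child pointers, so they are still recognized as internal.

*Visiting every node once, in any order, completes the contraction.* Indeed, a rake keeps the tree full and creates no new leaf. If a list or tree still had two or more nodes at the end, then any of its list nodes or leaves would have been deleted when it was visited.

We schedule the visits as in the randomized list-ranking algorithm of Anderson and Miller [2]. Cut the array into at most $k$ blocks of $b$ consecutive nodes, the last possibly shorter. Each block has a *worker*, which keeps in the buffer a flag and a cursor to its first unvisited node. A node is *flagged* if the worker of its block points to it and has its flag raised. This can be tested in constant time from the node's index. Distances below refer to the current lists or tree.

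**Algorithm 2: One round of contraction.** Each line is a separate parallel loop over the workers, in which only the unfinished ones act. Here $v$ is the node at the worker's cursor.

```
1  raise the flag with probability 1/46, and lower it otherwise
2  ready ← v is an internal tree node, or
           v is flagged and no other node within distance 4 of v is flagged
3  if ready: visit v and advance the cursor
```

All degrees are at most three, so at most $1+3+6+12+24=46$ nodes lie within distance four of $v$. Each worker therefore does constant work, and Algorithm 2 is a round.

A node found to be internal in line 2 is simply skipped in line 3. Any other visit accesses only nodes within distance two of $v$. The nodes receiving such visits in one round are at pairwise distance at least five. Their visits thus access disjoint sets of nodes, and have the same effect as if performed one at a time.

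Whatever happened in earlier rounds, an unfinished worker advances with probability at least
$$\frac1{46}\left(1-\frac1{46}\right)^{45}\ge\frac1{46e}>\frac1{126}.$$
We run $252b$ rounds. The probability that a given worker is then unfinished is at most
$$\Pr\big[\mathrm{Bin}(252b,\,1/126)<b\big]\le e^{-b/4},$$
by the Chernoff bound $\Pr[Z\le\mu/2]\le e^{-\mu/8}$ for a binomial variable $Z$ with mean $\mu$. So all workers finish, except with probability at most $ke^{-b/4}=e^{-\Omega(n^\epsilon)}$.

We check whether they have finished with one reduction. If they have not, we perform the remaining visits sequentially. This keeps the work linear in every execution, and gives the second result.

**Theorem 3.** *For fixed $0<\epsilon<1$, doubly linked lists and rooted full binary trees with $n$ nodes can be contracted using $O(n)$ worst-case work, $O(n^\epsilon\log n)$ span whp, and $O(n^{1-\epsilon})$ auxiliary space.*

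### 3.3 Merging

We are given two sorted arrays of lengths $n\ge m$, stored one after the other. Batcher's odd-even merge [3] merges the even positions and the odd positions separately, and then repairs the result locally. We use $q$ residue classes in place of two, as in the multiway merge of Huang and Kleinrock [8] (see also [12]). When $q$ is a fixed power of $n$, only a constant number of passes remain, and each repair can still fit in the buffer.

Let $d=\lceil 1/(1-\epsilon)\rceil$ and $q=\lceil n^{1/d}\rceil$, so that $q\le k$ and $n\le q^d\le 2^dn$. Pad the first array on the left with $-\infty$ and the second on the right with $+\infty$, until each has length $q^d$. Call the result $X[0..2q^d-1]$. We will only ever sort subsequences of $X$. This never changes a padding cell, so the padding need not be stored.

For $0\le s<h$, let $X_{h,s}$ be the subsequence $X[s],X[s+h],X[s+2h],\dots$. We write it row by row as a matrix with $q$ columns, numbering rows and columns from zero. Its column $c$ is then $X_{hq,\,s+ch}$. To *merge* two adjacent sorted rows is to put their $2q$ keys back into the same cells in sorted order.

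**Algorithm 3: In-place merge.**

```
for h = q^(d-1), ..., q, 1:                                  (one pass)
    in every X_{h,s}, merge rows r and r+1 for all even r    (first sweep)
    in every X_{h,s}, merge rows r and r+1 for all odd r     (second sweep)
```

**Lemma 4.** *Every merge in Algorithm 3 receives two sorted rows, and after pass $h$ every $X_{h,s}$ is sorted. In particular, $X=X_{1,0}$ is sorted at the end.*

*Proof.* We apply the zero-one principle [11]. Regard each merge as sorting its $2q$ cells. Sorting commutes with every nondecreasing map from keys to $\{0,1\}$, and any out-of-order pair stays out of order under some such map. So it suffices to prove both claims for zero-one keys.

In the first pass, $X_{h,s}$ has just two rows, one from each sorted half of $X$, and the claims hold.

Consider the start of a later pass $h$. Earlier passes moved keys only within the columns of $X_{h,s}$, and by induction these columns are now sorted. Let $z_c$ be the number of zeros in column $c$, which is the same as in the input. In the input, $X_{h,s}$ consisted of two sorted halves, each made of whole rows. The numbers of zeros that one such half contributes to the columns are nonincreasing from left to right, and differ by at most one. Adding the two halves gives
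$$z+2\ \ge\ z_0\ \ge\ z_1\ \ge\ \dots\ \ge\ z_{q-1}=:z.$$

The entry in row $r$ and column $c$ is now zero exactly when $r<z_c$. Hence every row is sorted, the rows before row $z$ contain only zeros, and the rows after row $z+1$ contain only ones. If row $z+1$ does not exist, then $X_{h,s}$ is already sorted. Otherwise one of the two sweeps merges rows $z$ and $z+1$, which sorts it. Every other merge has an all-zero upper row or an all-one lower row, and changes nothing. ∎

It remains to count rounds. A sweep consists of at most $q^{d-1}$ merges on disjoint cells. They are easy to enumerate: for $0\le j<q^{d-1}$, merge $j$ has $s=j\bmod h$, and $r=2\lfloor j/h\rfloor$ in the first sweep or $r=2\lfloor j/h\rfloor+1$ in the second. It is omitted if row $r+1$ does not exist.

We perform $\lceil k/q\rceil$ merges at a time. We copy their at most $4k$ keys into the buffer, and merge them back with the out-of-place procedure of Section 2. This is one round. The $2d$ sweeps therefore take at most $2d\lceil q^d/k\rceil=O(b)$ rounds, which proves the last result.

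**Theorem 5.** *For fixed $0<\epsilon<1$, two consecutively stored sorted arrays of lengths $n\ge m$ can be merged deterministically, though not necessarily stably, using $O(n)$ work, $O(n^\epsilon\log n)$ span, and $O(n^{1-\epsilon})$ auxiliary space.*

## 4 Conclusion

Theorems 2, 3, and 5 recover the bounds of Gu, Obeya, and Shun for all four problems and every fixed $0<\epsilon<1$, with a smaller span for random permutation. The proofs are short because the buffer size and the number of rounds are both polynomial in $n$. In this regime an average batch of swaps has constant depth, every work queue empties within a constant factor of its length, and the merging network has a constant number of layers.
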